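# Lattice Quantization with Similar Sublattices of Every Index: Codes, Asymptotics, and an Application to Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study Wyner–Ziv codes formed by a lattice and a geometrically similar sublattice. For a rational lattice in dimension $n$, the index of such a sublattice has the form $m^{n/2}$ with $m$ an integer, so no positive rate below half a bit per sample is available. We ask which indices are possible for good lattices that need not be rational, and show that all are. For every $n\ge2$ and $N\ge2$, some $n$-dimensional lattice has a similar sublattice of index exactly $N$ and normalized second moment $(1+O(\ln n/n))/2\pi e$. Its packing density is within a polynomial factor of $2^{-n}$ or better, and it approaches the Poltyrev limit as $n\to\infty$. These bounds are unconditional and uniform in $N$. The proof is an existence argument, based on a mean value inequality for ideal lattices of number fields. With an offset and a linear reconstruction step, the resulting codes approach the quadratic Gaussian Wyner–Ziv bound at every fixed rate and correlation.*

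## I. Introduction

### A. Codes from Similar Sublattices

A nested lattice code for quantization with side information uses two lattices. The encoder rounds the source to a fine lattice and transmits the result modulo a coarse one. The decoder uses its side information to remove the ambiguity. The fine lattice must therefore be a good quantizer, and the coarse lattice a good channel code [3].

Servetto [1] proposed taking the coarse lattice to be a rotated and dilated copy $\kappa\Lambda$ of the fine lattice $\Lambda$. One lattice, with one nearest-point algorithm, then performs both tasks. In dimension $n$, a sublattice of index $N$ gives a code of rate $R=\frac1n\ln N$. He applied these codes to a sensor network whose per-node throughput tends to zero, an application that calls for very small values of $R$.

### B. The Index Problem

Familiar lattices do not supply such rates. Suppose $\kappa$ multiplies inner products by $m$, so that $m^n=N^2$. If $\Lambda$ has a rational Gram matrix, then $m$ is rational, and hence an integer. Thus $R=\frac12\ln m$, which is at least half a bit when $N>1$.

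Irrational lattices escape this restriction. The rectangular lattice with sides $1,N^{1/n},\dots,N^{(n-1)/n}$ has a similar sublattice of index $N$, obtained by cycling the axes and dilating by $N^{1/n}$. However, it quantizes no better than $\mathbb Z^n$. This leads to our question:

> *For which pairs $(n,N)$ does a nearly optimal lattice have a similar sublattice of index $N$?*

There can be very little freedom. Let $n$ be odd, and suppose $N$ is not a perfect power. Then $\kappa$ has a real eigenvalue $\pm N^{1/n}$, so its characteristic polynomial is the irreducible polynomial $x^n\mp N$. Consequently $\Lambda$ is a fractional ideal of $\mathbb Z[N^{1/n}]$, and its metric must make the eigenspaces of $\kappa$ orthogonal. Up to scale, $(n-1)/2$ real parameters remain, out of $n(n+1)/2-1$. The usual random lattice ensembles give no information about this family.

### C. Related Work

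*1) Codes and quantizers.* Conway, Rains and Sloane [4] study similar sublattices of rational lattices. Constructions for coding appear in [1], [5], and specific nested pairs are analyzed in [8]. Without the similarity constraint, asymptotically optimal lattices and nested pairs are well known [3], [6], [7]. Multiplying a good lattice by an integer gives a similar pair, with $N$ an $n$th power.

*2) Lattices with algebraic structure.* Loeliger's averaging argument [9] extends to modules of rank at least two over rings of algebraic integers [10]; see also [11]. This approach covers our problem when $N$ is a $p$th power for some prime $p\mid n$, which already gives a dense set of rates. It does not cover $N=2$, or any prime index.

In rank one, Hecke's integration formula relates averages over ideal lattices to the Dedekind zeta function. Einsiedler, Lindenstrauss, Michel and Venkatesh [12] use it in fixed degree. Closest to our work, Gargava and Viazovska [13] obtain an asymptotic mean value formula for cyclotomic fields of growing degree. Our estimate is only an upper bound, but it applies to every number field, with explicit dependence on the degree and on a possible exceptional zero.

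### D. Main Contributions and Organization of the Paper

Throughout, $C$ and $c$ are positive absolute constants whose values may change. The normalized second moment of $\Lambda$ is $G(\Lambda)$, and $\Lambda^*$ is the dual lattice.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $n\ge2$ and $N\ge2$ be integers, and put $M=Kn^4$. Some lattice $\Lambda\subset\mathbb R^n$ of covolume one has a similar sublattice of index $N$ and satisfies:*

1. *Every ball of volume $V$ centered at the origin contains at most $MV$ nonzero points of $\Lambda$, and at most $MV$ nonzero points of $\Lambda^*$.*
2. *The packing density of $\Lambda$ is at least $2^{-n}/M$.*
3. *$2\pi e\,G(\Lambda)\le1+C\ln n/n$.*
4. *For $0<\varepsilon\le1$, white Gaussian noise of variance at most $e^{-4\varepsilon}/2\pi e$ leaves the Voronoi cell with probability at most $2Me^{-n\varepsilon^2}$.*

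The sphere bound gives $2\pi eG\ge1+\ln n/n-O(1/n)$ for every lattice. So the error term in part 3 has the best possible order, even among lattices with no prescribed sublattice.

Section II proves a mean value inequality for ideal lattices (Theorem 2) and deduces part 1. Section III derives parts 2–4 from part 1, and bounds the Wyner–Ziv distortion (Theorem 3). Section IV returns to the sensor network of [1], and Section V concludes. An estimate for the number of ideals is proved in the Appendix.

## II. Design of Lattice Codes with a Prescribed Index

### A. Definitions

A *similarity* is a positive multiple of an orthogonal map. We write $\nu$ for volume, $B_t$ for the closed ball of radius $t$ about the origin, and $\#_\Lambda(B)$ for the number of nonzero points of $\Lambda$ in $B$. Define $r$ by $\nu(B_r)=1$. Stirling's formula gives
$$
\frac n{2\pi e}\le r^2\le\frac n{2\pi e}\Big(1+\frac{C\ln n}n\Big).\tag{1}
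$$

Let $\lambda_1(\Lambda)$ be the minimum distance and $\mu(\Lambda)$ the covering radius. We use two standard inequalities:
$$
\mu(\Lambda)\lambda_1(\Lambda^*)\le\frac n2,\qquad
\#_\Lambda(B_t)\le\frac{\nu(B_{t+\mu(\Lambda)})}{\operatorname{covol}\Lambda}.\tag{2}
$$
The first is Banaszczyk's transference theorem [19]. The second follows by placing a Voronoi cell at each lattice point in $B_t$.

For a number field $F$ of degree $n\ge2$, let $\Delta$ be the absolute value of the discriminant and let $\ell=\ln\Delta$. Minkowski's bound gives $\ell>1$ and $\ell\ge cn$. We need two results of Stark [14, Lemma 3 and Theorem 3] on Dedekind zeta functions.

- **(S1)** The function $\zeta_F$ has at most one zero $z$ with $\operatorname{Re}z\ge1-1/(4\ell)$ and $|\operatorname{Im}z|\le1/(4\ell)$. Such a zero is real and simple.
- **(S2)** Let $L/\mathbb Q$ be Galois, and let $\beta\in(0,1)$ be a simple zero of $\zeta_L$. There is a quadratic field $F_0\subset L$ such that the zeta function of a subfield of $L$ vanishes at $\beta$ exactly when that subfield contains $F_0$.

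If the zero in (S1) exists, call it $\beta$ and put
$$
S(F)=1+\frac1{\ell(1-\beta)}.
$$
Otherwise put $S(F)=1$.

### B. Encoding/Decoding Algorithms

A code consists of a lattice $\Lambda$, a similarity $\kappa$ with $\kappa\Lambda\subset\Lambda$, a scale $s>0$, an offset $v\in\mathbb R^n$ and a gain $\theta\in[0,1]$. Let $Q$ denote nearest-point quantization. For a source block $X$ and side information $Y$, the encoder and decoder are
$$
f(X)=Q_{s\Lambda}(X+v)+s\kappa\Lambda,\qquad
\hat X=Y+\theta\big(Q_{f(X)}(Y+v)-Y-v\big).\tag{3}
$$
The message $f(X)$ is one of $N$ cosets. The choice $v=0$, $\theta=1$ gives the code of [1]. The offset and gain are standard additions [3].

### C. Averaging over Ideal Lattices

Embed $F$ in $F\otimes\mathbb R\cong\mathbb R^n$, and set
$$
\|x\|^2=\sum_\sigma|x_\sigma|^2,\qquad \operatorname{Nm}x=\prod_\sigma|x_\sigma|,
$$
where $\sigma$ runs over all $n$ complex embeddings. A fractional ideal $\mathfrak a$ has covolume $\sqrt\Delta\operatorname{Nm}\mathfrak a$.

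Let $T$ be the group of elements of $F\otimes\mathbb R$ with positive coordinates and $\operatorname{Nm}=1$. Coordinatewise absolute value maps the units of $F$, with finite kernel, onto a discrete cocompact subgroup of $T$. Let $\Omega$ be a relatively compact fundamental domain for that subgroup.

Choose $\mathfrak a$ uniformly from a set of ideal class representatives. Independently, choose $a\in\Omega$ according to normalized Haar measure. The *random ideal lattice*
$$
\Lambda=(\sqrt\Delta\operatorname{Nm}\mathfrak a)^{-1/n}\,a\,\mathfrak a
$$
has covolume one. Changing a representative translates $a$, up to an isometry of $\Lambda$, so the law of the isometry class does not depend on the representatives. The dual is isometric to the lattice built from $a^{-1}$ and $\mathfrak d^{-1}\mathfrak a^{-1}$, where $\mathfrak d$ is the different. Hence $\Lambda$ and $\Lambda^*$ have the same law up to isometry.

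**Theorem 2.** *For every number field $F$ of degree $n\ge2$, and every ball $B$ of volume $V$ centered at the origin,*
$$
\mathbb E\,\#_\Lambda(B)=\mathbb E\,\#_{\Lambda^*}(B)\le Cn\,S(F)\big(V+V^{1-1/(2n)}\big).
$$

*Proof.* Let $A(y)$ count the nonzero integral ideals of norm at most $y$. Let $\mathrm{Res}$ be the residue of $\zeta_F$ at $1$, so that $A(y)/y\to\mathrm{Res}$. The Appendix proves that, for all $y>0$,
$$
A(y)\le Cn\,S(F)\,\mathrm{Res}\cdot y\Big(1+(\sqrt\Delta/y)^{1/(2n)}\Big).\tag{4}
$$

We use Hecke's unfolding. Group the nonzero $x\in\mathfrak a$ into orbits under the units. Summing over one orbit turns the integral over $\Omega$ into a constant multiple of an integral over $T$. As the class and the orbit vary, $x\mathfrak a^{-1}$ runs once through all nonzero integral ideals. After translating in $T$, we obtain
$$
\mathbb E\,\#_\Lambda(B_t)=c_1(F)\int_T A\big(\sqrt\Delta\,(t/\|a\|)^n\big)\,da.\tag{5}
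$$

Next, $dx/\operatorname{Nm}x$ is a Haar measure on $(F\otimes\mathbb R)^\times$. Write the vector $(|x_\sigma|)_\sigma$ as $u^{1/n}a$ with $u>0$ and $a\in T$. Lebesgue measure then has image $c_2(F)\,du\,da$. Thus, for $\phi\ge0$ and $\Phi(u)=\int_0^u\phi$,
$$
\int_{B_t}\phi(\operatorname{Nm}x)\,dx=c_2(F)\int_T\Phi\big((t/\|a\|)^n\big)\,da.\tag{6}
$$

To compare the constants, let $t\to\infty$. Covering radii are bounded on our family of lattices, so the left side of (5) is asymptotic to $\nu(B_t)$. Dominated convergence and (6) with $\phi=1$ give
$$
c_1(F)\,\mathrm{Res}\,\sqrt\Delta=c_2(F).
$$
Now insert (4) into (5), and apply (6) with $\Phi(u)=u+u^{1-1/(2n)}$:
$$
\mathbb E\,\#_\Lambda(B_t)\le Cn\,S(F)\int_{B_t}\Big(1+(\operatorname{Nm}x)^{-1/(2n)}\Big)dx.
$$

The arithmetic–geometric mean inequality gives
$$
(\operatorname{Nm}x)^{-1/(2n)}\le\frac1n\sum_\sigma|x_\sigma|^{-1/2}.
$$
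Each $\sqrt2\,|x_\sigma|$ is at least the absolute value of one orthonormal coordinate of $x$. For $x$ uniform in $B_t$, that coordinate has density at most $C\sqrt n/t\le CV^{-1/n}$. The average of $|x_\sigma|^{-1/2}$ over $B_t$ is therefore at most $CV^{-1/(2n)}$. ∎

### D. On the Choice of the Field

Let $\alpha=N^{1/n}>0$, and let $k$ be the least positive integer with $\alpha^k\in\mathbb Q$. Then $k\mid n$. Moreover, $\alpha$ has degree $k$, because a monic degree-$j$ factor of $x^k-\alpha^k$ has constant term of modulus $\alpha^j$.

Here we assume $k=n$. Equivalently, $N$ is not a $p$th power for any prime $p\mid n$. Put $\omega=e^{i\pi/n}$ and consider
$$
F_+=\mathbb Q(\alpha),\qquad F_-=\mathbb Q(\alpha\omega),\qquad L=\mathbb Q(\alpha,\omega).
$$
We cannot rule out an exceptional zero for a given field. We show instead that $F_+$ and $F_-$ cannot both have a harmful one.

**Lemma 1.** *If $k=n$, both $F_+$ and $F_-$ have degree $n$, and at least one satisfies $S(F)\le Cn\ln(2n)$.*

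*Proof.* For no prime $p\mid n$ is $-N$ a $p$th power in $\mathbb Q(i)$. For odd $p$, take norms. For $p=2$, a rational number that is a square in $\mathbb Q(i)$ is plus or minus a rational square.

Capelli's criterion [20, VI.9.1] says that $x^n-b$ is irreducible over a field unless $b$ is a $p$th power for a prime $p\mid n$, or $4\mid n$ and $b$ is $-4$ times a fourth power. Since $-4=(1+i)^4$, it follows that $x^n+N$ is irreducible over $\mathbb Q(i)$. Hence $F_-$ has degree $n$ and does not contain $i$.

The two fields share no quadratic subfield. Indeed, suppose $F_0\subset F_+$ is quadratic, so that $n$ is even. The relative norm of $\alpha$ to $F_0$ is real and has modulus $\sqrt N$. Thus $\sqrt N\in F_0$. But $F_-$ contains $(\alpha\omega)^{n/2}=i\sqrt N$ and not $i$, so it does not contain $F_0$.

The field $L$ is the splitting field of $x^{2n}-N^2$. Let $\ell_L$ be the logarithm of its absolute discriminant. Suppose both $\zeta_{F_+}$ and $\zeta_{F_-}$ have a zero in $[1-1/(4\ell_L),1)$. The extensions $L=F_\pm(\omega)$ are abelian over $F_\pm$, so the quotients $\zeta_L/\zeta_{F_\pm}$ are entire. By (S1), the two zeros are the same simple zero of $\zeta_L$. By (S2), the fields share a quadratic subfield, a contradiction.

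One of the fields therefore has $S(F)\le1+4\ell_L/\ell$. The relative different of $L/F$ divides $2n$, and $[L:F]\le n$. Hence
$$
\ell_L\le n\ell+n^2\ln(2n).
$$
The bound $\ell\ge cn$ completes the proof. ∎

Take the field supplied by Lemma 1, and let $\kappa$ be multiplication by its generator, $\alpha$ or $\alpha\omega$. This generator is an algebraic integer whose conjugates all have modulus $N^{1/n}$. So $\kappa$ is a similarity, and it maps each ideal lattice to a sublattice of index $N$. Theorem 2 gives
$$
\mathbb E\big[\#_\Lambda(B)+\#_{\Lambda^*}(B)\big]\le Cn^2\ln(2n)\big(V+V^{1-1/(2n)}\big).\tag{7}
$$

### E. Indices That Are Perfect Powers

When $k<n$, we use random codes as in [9], [10].

**Lemma 2.** *Suppose $k<n$, and fix finitely many balls centered at the origin. There is a random lattice of covolume one, always having a similar sublattice of index $N$, that satisfies (7) for these balls.*

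*Proof.* Let $\mathcal O$ be the ring of integers of $\mathbb Q(\alpha)$, and put $b=n/k\ge2$. Embed $\mathcal O^b$ in $\mathbb R^n$ and scale it to a lattice $\Gamma$ of covolume one.

For a prime ideal $\mathfrak p$ of norm $q$, choose a uniformly random hyperplane $H$ in $\Gamma/\mathfrak p\Gamma\cong\mathbb F_q^b$. Let $\Gamma_H\subset\Gamma$ be its preimage and set $\Lambda=q^{-1/n}\Gamma_H$. Multiplication by $\alpha$ gives a similar sublattice of index $N$.

Let $q\to\infty$. Nonzero elements of $\mathfrak p$ have length at least $q^{1/k}$, so
$$
q^{-1/n}\lambda_1(\mathfrak p\Gamma)\to\infty.\tag{8}
$$
Each point of $\Gamma\setminus\mathfrak p\Gamma$ lies in $\Gamma_H$ with probability at most $1/q$. By (2) and (8), $\mathbb E\,\#_\Lambda(B)\le(1+o(1))V$.

For the dual, we have $\Gamma^*\subset\Gamma_H^*\subset(\mathfrak p\Gamma)^*$. The nonzero points of $q^{1/n}\Gamma^*$ eventually lie outside $B$. A point of $(\mathfrak p\Gamma)^*\setminus\Gamma^*$ belongs to $\Gamma_H^*$ for at most one $H$, since distinct hyperplanes span the whole space. It is thus included with probability at most $q^{1-b}$.

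The lattice $q^{1/n}(\mathfrak p\Gamma)^*$ has covolume $q^{1-b}$, and its covering radius tends to zero by (2) and (8). Therefore $\mathbb E\,\#_{\Lambda^*}(B)\le(1+o(1))V$ as well. ∎

### F. Selecting One Lattice

We now prove part 1 of Theorem 1. Let $K\ge3$ and $M=Kn^4$. Take centered balls $B^{(j)}$ of volume $2^j/M$, for
$$
0\le j\le J=\big\lceil\log_2\big(M^2(\pi en)^n\big)\big\rceil.
$$
Whether $k=n$ or $k<n$, inequality (7) gives
$$
\mathbb E\sum_{j=0}^J\frac{\#_\Lambda(B^{(j)})+\#_{\Lambda^*}(B^{(j)})}{\nu(B^{(j)})}
\le C(J+1)\,n^2\ln(2n)\,M^{1/(2n)}
\le Cn^4K^{1/4}\ln K.
$$
Fix the absolute constant $K$ so that the last expression is at most $M/2$. Choose a lattice for which the sum is at most $M/2$. There are three ranges of radii.

- The ball $B^{(0)}$ contains no nonzero point of either lattice, since the count is at most $1/2$.
- A ball between $B^{(0)}$ and $B^{(J)}$ lies in some $B^{(j)}$ of at most twice its volume. Its count is at most $MV$.
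- By the first item and (2), both covering radii are at most $nM^{1/n}/(2r)$. By (1), the radius of $B^{(J)}$ is at least $n$ times this number. For larger balls, (2) bounds the count by $(1+1/n)^nV\le MV$.

This proves part 1.

## III. Asymptotics of the Codes

In this section, $\Lambda$ is any lattice of covolume one satisfying part 1 of Theorem 1.

### A. Minimum Distance

Applying part 1 to the ball through a shortest vector gives
$$
\lambda_1(\Lambda),\ \lambda_1(\Lambda^*)\ge rM^{-1/n}\ge c\sqrt n.\tag{9}
$$
This proves part 2. By (2), it also gives $\mu(\Lambda)\le C\sqrt n$.

If $g\ge0$ is radial and nonincreasing, its superlevel sets are balls. Integrating part 1 over these sets yields
$$
\sum_{\lambda\in\Lambda\setminus\{0\}}g(\lambda)\le M\int_{\mathbb R^n}g.\tag{10}
$$

### B. Quantization Error

Let $x$ be uniform on $\mathbb R^n/\Lambda$, and let $\delta(x)$ be its distance to $\Lambda$. Then $nG(\Lambda)=\mathbb E\delta^2$. We first show that $\delta\le r$ with polynomially small probability at worst, and then that $\delta$ is concentrated.

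*1) Overlaps of balls.* Overlap counts are also used for random lattices in [16]. Let $H(x)$ be the number of lattice points within distance $r$ of $x$. Then $\mathbb EH=1$, and (10) gives
$$
\mathbb EH^2=\sum_{\lambda\in\Lambda}\nu\big(B_r\cap(B_r+\lambda)\big)\le1+M.
$$
By Cauchy–Schwarz,
$$
\Pr(\delta\le r)\ge\frac1{1+M}\ge\frac1{2M}.\tag{11}
$$

*2) Concentration.* Put $\gamma=2\pi\lambda_1(\Lambda^*)\ge c\sqrt n$. Fourier expansion on the torus gives the Poincaré inequality
$$
\operatorname{Var}h\le\gamma^{-2}\,\mathbb E\|\nabla h\|^2.
$$
We recall the standard deduction of exponential concentration, a result of Gromov and Milman (see [17, Ch. 3]).

Let $h=\pm(\delta-\mathbb E\delta)$, which is 1-Lipschitz, and let $\varphi(t)=\mathbb Ee^{th}$. Applied to $e^{th/2}$, the Poincaré inequality gives
$$
\varphi(t)\le\frac{\varphi(t/2)^2}{1-t^2/(4\gamma^2)},\qquad 0\le t\le\gamma.
$$
Iterating, and using $\mathbb Eh=0$, we get
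$$
\varphi(\gamma)\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}\le e^{2/3}<2.
$$

With the minus sign, Markov's inequality and (11) imply
$$
\mathbb E\delta\le r+\frac{\ln(4M)}\gamma\le r\Big(1+\frac{C\ln n}n\Big).
$$
Since $\operatorname{Var}\delta\le\gamma^{-2}\le C/n$, part 3 follows from (1). With the plus sign, we also obtain
$$
\Pr(\delta>re^\eta)\le8Me^{-c\eta n},\qquad\eta>0.\tag{12}
$$

### C. Probability of Decoding Error

The argument follows Poltyrev [18]. Say that a vector $W$ *causes an error* if some nonzero lattice point is at least as close to $W$ as the origin is.

Let $W$ be uniform on the sphere of radius $w$. The function $g(y)=\Pr(\|W-y\|\le w)$ is radial and nonincreasing, with integral $(w/r)^n$. By the union bound and (10),
$$
\Pr(\text{error})\le M(w/r)^n.\tag{13}
$$

Now let $W$ be Gaussian as in part 4. By (1) and the Chernoff bound,
$$
\Pr(\|W\|>re^{-\varepsilon})\le e^{-\frac n2(e^{2\varepsilon}-1-2\varepsilon)}\le e^{-n\varepsilon^2}.
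$$
By (13), smaller radii contribute at most $Me^{-n\varepsilon}$. This proves part 4 and completes the proof of Theorem 1. ∎

### D. Comparison Against the Wyner–Ziv Bound

Let $X=Y+Z$, where $Z\sim\mathcal N(0,\sigma^2I_n)$ is independent of $Y$. Jointly Gaussian sources with correlation $\rho$ take this form when the side information is replaced by $\mathbb E[X\mid Y]$. In that case $\sigma^2=\sigma_X^2(1-\rho^2)$, and the optimal distortion at rate $R$ is $\sigma^2e^{-2R}$ [2].

**Theorem 3.** *Let $\Lambda$ have covolume one and satisfy part 1 of Theorem 1. Let $\kappa\Lambda$ be any similar sublattice, of index $N=e^{nR}$. If $R+\ln n\le cn$, there are $s,v,\theta$ for which the code (3) satisfies*
$$
\frac1n\mathbb E\|X-\hat X\|^2\le\sigma^2e^{-2R}\left(1+C\sqrt{\frac{R+\ln n}n}\right).
$$

*Proof.* Put $\eta=C_0\sqrt{(R+\ln n)/n}$, where the absolute constant $C_0$ is chosen below. The constant in the hypothesis is chosen so that $\eta\le1$. If $R\le4\eta$, then $\theta=0$ suffices.

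Otherwise, choose $s$ so that $\tau=s^2r^2/n$ satisfies
$$
\sigma^2+\tau=\tau e^{2R-8\eta},
$$
and set $\theta=\sigma^2/(\sigma^2+\tau)$. Rescaling the source, we may assume $s=1$.

Initially, take $v$ uniform on a Voronoi cell and independent of $(X,Y)$. Then $U=Q_\Lambda(X+v)-X-v$ is uniform on that cell and independent of $(X,Y)$. Put $W=Z+U$. The decoder outputs $Y+\theta\hat W$, where $\hat W$ is a shortest representative of $W$ modulo $\kappa\Lambda$. We always have $\|\hat W\|\le\|W\|$, and $\hat W=W$ unless $W$ causes an error for $\kappa\Lambda$.

Let $\mathcal A=\{\|U\|\le re^\eta\}$ and
$$
w=re^{R-2\eta}=e^{2\eta}\sqrt{n(\sigma^2+\tau)}.
$$
The error probability satisfies
$$
\begin{aligned}
P_e&\le\Pr(\mathcal A^c)+\Pr(\mathcal A,\ \|W\|>w)+\Pr(\mathcal A,\ \|W\|\le w,\ \text{error})\\
&\le\underbrace{8Me^{-c\eta n}}_{(a)}+\underbrace{e^{-n\eta^2/2}}_{(b)}+\underbrace{e^{n\eta}Me^{-2n\eta}}_{(c)},
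\end{aligned}
$$
where:

- (a) is (12).
- (b) is Gaussian concentration. Given $U$ on $\mathcal A$, the variable $\|Z+U\|$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. Its mean is at most $e^\eta\sqrt{n(\sigma^2+\tau)}\le w-\eta\sigma\sqrt n$.
- (c) holds because, on $\mathcal A$, the density of $U$ is at most $e^{n\eta}$ times the uniform density on $B_{re^\eta}$. Replacing $U$ by a uniform point of that ball makes $W$ spherically symmetric. Then (13) applies to $\kappa\Lambda$, which is isometric to $e^R\Lambda$.

Thus $P_e\le10Me^{-cn\eta^2}$. Choose $C_0$ large enough that $P_e\le e^{-4R}n^{-2}$.

When there is no error, $X-\hat X=(1-\theta)Z-\theta U$. By part 3 and (1), this event contributes at most
$$
(1-\theta)^2\sigma^2+\theta^2G(\Lambda)
\le\Big(1+\frac{C\ln n}n\Big)\frac{\sigma^2\tau}{\sigma^2+\tau}
=\Big(1+\frac{C\ln n}n\Big)\sigma^2e^{-2R+8\eta}
$$
to the distortion.

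In all cases, $\|X-\hat X\|\le2\|Z\|+\theta\|U\|$. Since $\|U\|^2\le\mu(\Lambda)^2\le Cn\tau$ and $\theta^2\tau\le\sigma^2$, we have $\mathbb E\|X-\hat X\|^4\le Cn^2\sigma^4$. By Cauchy–Schwarz, errors contribute at most
$$
C\sigma^2\sqrt{P_e}\le C\sigma^2e^{-2R}/n.
$$
The claimed bound therefore holds on average over $v$, and so for some fixed $v$. ∎

### E. Some Remarks

*1) The role of the scale.* In [1], the ratio of the distortion of a similar pair to the Wyner–Ziv bound diverges as $|\rho|\to1$. That analysis imposes $s/\sigma\to\infty$. Theorem 3 takes $s$ proportional to $\sigma$, and its bound on the ratio does not depend on $\rho$.

*2) One lattice for all rates.* For $N=2$ our construction has $\kappa^n=\pm2I$. It gives a chain
$$
\Lambda\supset\kappa\Lambda\supset\kappa^2\Lambda\supset\cdots\supset\kappa^n\Lambda=2\Lambda\supset\cdots
$$
of mutually similar lattices, with index two at every step. Theorem 3 applies to each pair $(\Lambda,\kappa^j\Lambda)$ in its range of rates. So one lattice per dimension serves every fixed rate and correlation, with the rate adjustable by one bit per block.

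## IV. Application in Sensor Networks

### A. Network Model

As in [1], each time slot brings an independent Brownian path on $[0,1]$ with variance parameter $\sigma^2$. There are $m$ sensors. Sensor $i$ observes the paths at location $i/m$, and encodes a block $X_i\in\mathbb R^n$ at rate at most $R$.

All sensors use the same code (3), apart from their offsets. The decoder starts with $\hat X_0=0$ and uses $\hat X_{i-1}$ as side information for $X_i$. It estimates the field on $[i/m,(i+1)/m)$ by $\hat X_i$.

### B. Distortion Computation

**Corollary 1.** *Fix $m\ge1$ and $R>0$. As $n\to\infty$, there are such codes, of index $\lfloor e^{nR}\rfloor$, whose integrated mean squared error per time slot is at most*
$$
\frac{\sigma^2}{2m}\coth R+o(1).
$$

*Proof.* Use the lattices of Theorem 1 and independent uniform offsets. Fix $0<R'<R$, and put
$$
h=\frac{\sigma^2}m,\quad P=\frac h{e^{2R'}-1},\quad
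\tau=\frac{P+h}{e^{2R'}-1},\quad s^2=2\pi e\tau,\quad\theta=1-e^{-2R'}.
$$
These choices give $(1-\theta)^2(P+h)+\theta^2\tau=P$ and $P+h+\tau=\tau e^{2R'}$.

Let $Z_i=X_i-X_{i-1}$, and let $U_i$ be the quantization errors. All these vectors are independent. Define $e_0=0$ and
$$
W_i=e_{i-1}+Z_i+U_i,\qquad e_i=(1-\theta)(e_{i-1}+Z_i)-\theta U_i.
$$
Let $\mathcal E$ be the event that some $W_i$ causes an error for $s\kappa\Lambda$. Outside $\mathcal E$, the actual reconstruction errors are the $e_i$. By part 3 and induction, $\frac1n\mathbb E\|e_i\|^2\le P+o(1)$.

Suppose each $U_i$ were replaced by an independent $\mathcal N(0,\tau I_n)$ vector. Each $W_i$ would be white Gaussian with variance at most $\tau e^{2R'}$. By part 4, the resulting probability $p$ of $\mathcal E$ would be exponentially small in $n$.

The relative entropy between the true and substituted laws is
$$
\frac{mn}2\big(2\pi eG(\Lambda)-1\big)\le Cm\ln n.
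$$
Data processing therefore gives
$$
\Pr(\mathcal E)\le\frac{Cm\ln n+\ln2}{\ln(1/p)}\to0.
$$

The actual errors always satisfy
$$
\|X_i-\hat X_i\|\le2\|X_{i-1}-\hat X_{i-1}+Z_i\|+\|U_i\|.
$$
Their fourth moments are thus $O(n^2)$ for fixed $m$, and $\mathcal E$ contributes $o(1)$ to the distortion. By independence of Brownian increments, interpolation adds $h/2$.

Finally, fix the offsets and let $R'\uparrow R$. Then $P+h/2\to\frac h2\coth R$. ∎

In the network of [1], links carrying $R_0$ nats per use give each sensor the rate $R=R_0/(6\sqrt m)$. For large $m$, this is below the rate of every proper similar sublattice of a rational lattice. Corollary 1 still applies, and its bound is asymptotic to $3\sigma^2/(R_0\sqrt m)$. We do not claim that this sequential decoder is optimal.

## V. Conclusions

Every index $N\ge2$ occurs, in every dimension $n\ge2$, for a lattice whose point counts exceed the Minkowski–Hlawka average by at most a polynomial factor. As the dimension grows, prescribing a similar sublattice therefore costs nothing in the limiting second moment, the Gaussian decoding threshold, or the Gaussian Wyner–Ziv distortion at a fixed rate.

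The proof gives neither an efficient construction nor a fast nearest-point algorithm. It also bounds the covering radius only by a constant multiple of $r$. We do not know whether covering radius $(1+o(1))r$ is possible for every index.

## Appendix

### A. Bounding $\zeta_F$ near 1

Following the method of Stark [14], we show that
$$
\zeta_F(1+\varepsilon)\le\frac{C\,S(F)\,\mathrm{Res}}\varepsilon,\qquad0<\varepsilon\le1/\ell.\tag{14}
$$
If $F$ has $r_1$ real and $r_2$ complex places, put
$$
g(x)=\big(\pi^{-x/2}\Gamma(x/2)\big)^{r_1}\big((2\pi)^{-x}\Gamma(x)\big)^{r_2},\qquad
\xi(x)=x(x-1)\Delta^{x/2}g(x)\zeta_F(x).
$$
The Hadamard product and the functional equation give, for real $x\ge1$,
$$
\frac{\xi'}\xi(x)=\sum_z\frac{x-\operatorname{Re}z}{|x-z|^2}.
$$
The sum is over the nontrivial zeros, with multiplicity, and all its terms are positive.

Let $x_0=1+1/\ell<2$. On $[1,2]$ we have $|g'/g|\le Cn\le C\ell$. Also $\zeta_F'/\zeta_F(x_0)<0$. Hence $\xi'/\xi(x_0)\le C\ell$.

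Take $1\le x\le x_0$. By (S1), every zero other than $\beta$ has $|x-z|\ge1/(4\ell)$, and so $|x_0-z|\le5|x-z|$. Its term at $x$ is therefore at most 25 times its term at $x_0$. Thus
$$
\frac{\xi'}\xi(x)\le C\ell+\frac1{x-\beta},
$$
where the last term is omitted if $\beta$ does not exist.

Integration gives $\xi(1+\varepsilon)/\xi(1)\le CS(F)$. Since $g(1)/g(1+\varepsilon)\le C$,
$$
\frac{\varepsilon\,\zeta_F(1+\varepsilon)}{\mathrm{Res}}\le C\,\frac{\xi(1+\varepsilon)}{\xi(1)},
$$
and (14) follows.

### B. Bounding the Number of Ideals

We prove (4), using a standard device for multiplicative functions [15, Ch. 0]. Since $A(y)=0$ for $y<1$, assume $y\ge1$. Put
$$
\psi_F(y)=\sum_{\mathfrak p,\ j\ge1:\ \operatorname{Nm}\mathfrak p^j\le y}\ln\operatorname{Nm}\mathfrak p.
$$
At most $n$ prime ideals lie over a rational prime $p$. Each contributes at most $\lfloor\ln y/\ln p\rfloor\ln p$. By Chebyshev's bound, $\psi_F(y)\le n\psi_{\mathbb Q}(y)\le2ny$.

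With sums taken over the nonzero integral ideals of norm at most $y$,
$$
\begin{aligned}
(n+\ln y)A(y)
&\overset{(a)}{=}\sum_{\mathfrak b}\Big(n+\ln\frac y{\operatorname{Nm}\mathfrak b}\Big)+\sum_{\mathfrak b}\psi_F\Big(\frac y{\operatorname{Nm}\mathfrak b}\Big)\\
&\overset{(b)}{\le}3ny\sum_{\mathfrak b}\frac1{\operatorname{Nm}\mathfrak b}\\
&\overset{(c)}{\le}Cn\,S(F)\,\mathrm{Res}\cdot y\,(\ell+\ln y),
\end{aligned}
$$
where:

- (a) uses $\ln\operatorname{Nm}\mathfrak b=\sum_{\mathfrak p^j\mid\mathfrak b}\ln\operatorname{Nm}\mathfrak p$ and exchanges the sums;
- (b) uses $n+\ln u\le nu$ for $u\ge1$, and the bound on $\psi_F$;
- (c) bounds the sum by $y^\varepsilon\zeta_F(1+\varepsilon)$ and applies (14) with $\varepsilon=1/(\ell+\ln y)$.

Finally, $\ell=2\ln y+2\ln(\sqrt\Delta/y)$, so
$$
\frac{\ell+\ln y}{n+\ln y}\le3+\frac2n\ln^+\frac{\sqrt\Delta}y\le3+4\Big(\frac{\sqrt\Delta}y\Big)^{1/(2n)}.
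$$
This proves (4).
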